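# Contextual Bandits with Bounded Memory: The Optimal Tradeoff between Space and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the regret that a contextual bandit algorithm can achieve with a given amount of memory. With $N$ experts, $K$ actions, $T$ rounds and $S\ge\mathrm{polylog}(NT)$ bits, the minimax regret against an oblivious adversary is
$$\widetilde\Theta\left(\sqrt{KT\Big(1+\frac{N}{K+S}\Big)}\right).$$
To our knowledge, this regret had previously been attained only in the extreme regimes $S\lesssim K$ and $S\gtrsim N$. Our algorithm keeps a pool of experts that share observations along a random priority order, and it works for any sequence of undirected feedback graphs. Our lower bound holds even for i.i.d., realizable instances. It shows that the first $K$ bits of memory are essentially no more useful than polylogarithmically many. We also obtain the optimal regret when memory and access to advice are both limited.

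## 1 Introduction

In a contextual bandit problem, a learner repeatedly chooses one of $K$ actions, sees only the loss of that action, and competes with the best of $N$ policies, or experts. The Exp4 algorithm has regret $O(\sqrt{KT\log N})$ (Auer et al., 2002), so a very large class of experts is statistically affordable. However, Exp4 stores a weight for every expert. What regret is possible when the learner can store only $S\ll N$ bits?

With full feedback the answer is known. Srinivas et al. (2022) proved a lower bound of order $\sqrt{NT/S}$. After progress by Peng and Zhang (2023) and Aamand et al. (2023), it was matched by Peng and Rubinstein (2023).

With bandit feedback, work has concentrated on the case where every expert is a separate arm. Xu and Zhao (2021) obtained regret $\widetilde O(N^{1/4}T^{3/4})$ with $\widetilde O(\sqrt N)$ bits. Braverman et al. (2026) obtained $\widetilde O(NT^{2/3})$ with polylogarithmic memory. Most recently, Xing et al. (2026, Appendix D) reported $\widetilde O(\sqrt{NT})$ with polylogarithmic memory.

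These results leave the contextual problem open. Treating experts as separate arms cannot beat $\sqrt{NT}$ with any amount of memory. To do better, one observation must serve all experts that recommend the same action. The usual way to share observations is to feed importance-weighted losses to a full-feedback algorithm. Those losses depend on the algorithm's own state, however, and against adaptively chosen losses even sublinear regret requires $\widetilde\Omega(\sqrt N)$ bits (Peng and Rubinstein, 2023). Uniform exploration removes the dependence but leads to a $T^{2/3}$ rate.

**Contributions.** We settle the tradeoff up to logarithmic factors.

Our first result is an algorithm, RankedPool, with regret $\widetilde O(\sqrt{KNT/(K+S)})$ for every budget $\mathrm{polylog}(NT)\le S\le N$. For $S>K$ this improves on $\sqrt{NT}$ by a factor of $\sqrt{S/K}$. The guarantee holds more generally for undirected feedback graphs, with the independence number in place of $K$. It therefore contains the rates of Peng and Rubinstein (2023), of Xing et al. (2026) and of Exp4 as special cases.

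Our second result is a matching lower bound. It applies to learners that read the advice of all $N$ experts and have unlimited workspace within a round. For $S\ge K$ it exceeds the full-feedback rate by a factor of $\sqrt K$, up to logarithms. The cost of partial feedback and the cost of limited memory thus multiply.

### 1.1 Paper Organization

Section 2 defines the problem and the memory model. Section 3 presents the algorithm, and Section 4 the lower bound. Section 5 treats limited advice and switching comparators, and Section 6 discusses limitations. Complete proofs are in Appendices A and B.

## 2 Problem Setting

There are $N\ge2$ experts and $T\ge2$ rounds. Before play begins, an adversary fixes advice $x_t:[N]\to[K]$ and action losses $c_t:[K]\to[0,1]$ for every round. In round $t$ the learner sees $x_t$, chooses an action $a_t$ and observes $c_t(a_t)$. The loss of expert $i$ is $\ell_t(i):=c_t(x_t(i))$, and the regret is
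$$\mathbf{Reg}(T):=\mathbb E\Big[\sum_{t=1}^Tc_t(a_t)\Big]-\min_{i\in[N]}\sum_{t=1}^T\ell_t(i).$$
Randomized advice reduces to this case by drawing one action from each expert's distribution.

**Feedback graphs.** We prove the upper bound in the more general model of Mannor and Shamir (2011). The adversary fixes losses $\ell_t:[N]\to[0,1]$ and, for each round, an undirected graph on $[N]$ with independence number at most $\alpha$. Write $i\sim_t i'$ if $i=i'$ or if the two experts are adjacent in round $t$. The learner plays an expert $i$ and suffers $\ell_t(i)$. It then sees the graph and $\ell_t(i')$ for all $i'\sim_t i$.

- Contextual bandits have $\alpha\le K$: join two experts when they recommend the same action.
- Full feedback has $\alpha=1$.
- Multi-armed bandits have $\alpha=N$.

### 2.1 The Memory Model

A learner *uses $S$ bits* if everything that it carries from one round to the next is a string in $\{0,1\}^S$. It knows the problem parameters and the round number, and it can draw fresh randomness. Our lower bound also allows a free, rereadable random tape. Our algorithm does not use one.

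### 2.2 Additional Notation

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $NT$. Entropies and divergences are measured in nats.

## 3 An Algorithm for Every Memory Budget

The algorithm has a size parameter $M\in[N]$ and a learning rate $\eta\in[1/T,\,1/(40L)]$. We set
$$Q=(2NT)^{10},\qquad L=\ln Q,\qquad C=\lceil5000ML\rceil,\qquad D=L\min\{\alpha,C+1\},$$
$$\theta=L/\eta,\qquad\varepsilon=\eta DL,\qquad\kappa=32L,\qquad J=\lceil\log_2T\rceil,\qquad\rho_j=2^{j-J}/6 .$$

It consists of $J$ levels. In every round, level $j$ receives an expert $o_t^{j-1}$, called its *incumbent*, and outputs an expert $o_t^j$. Each level controls twice as many rounds as the previous one. It keeps a *pool* of at most $C$ candidates and tests them against its incumbent.

> **Algorithm 1: RankedPool**
>
> For $t=1,\dots,T$:
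>
> 1. Set $o_t^0=1$. For $j=1,\dots,J$, obtain $o_t^j$ from steps 1–3 of Algorithm 2.
> 2. Draw the type of the round independently. For each $j\in[J]$, it is a *reference*, *probe* or *selection* round of level $j$ with probability $\rho_j$ each. Otherwise it is *plain*. Also draw $r_t\in[C]$ and $v_t\in[0,1]$ uniformly and independently.
> 3. In a reference round of level $j$, play $o_t^{j-1}$. In a selection round of level $j$, play $o_t^j$. In a plain round, play $o_t^J$.
> 4. In a probe round of level $j$, let $\sigma$ be the $r_t$-th smallest label in that level's pool. If $\sigma$ exists and $v_t\le m_{\sigma,t}$, play $i_\sigma$ and say that $\sigma$ is *probed*. Otherwise play $o_t^{j-1}$.
> 5. Every level runs steps 4–6 of Algorithm 2.

> **Algorithm 2: Level $j$** (write $\rho=\rho_j$ and $o_t=o_t^{j-1}$)
>
> There are $MT$ candidates, labelled $\sigma=1,\dots,MT$. Each has a birth time $\tau_\sigma\in\{0,\dots,T-1\}$, an expert $i_\sigma\in[N]$ and a ticket $U_\sigma\in\{1/Q,2/Q,\dots,1\}$, all uniform and independent. There are seats $0,\dots,C$, with counters $E_k$ initially zero. In round $t$:
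>
> 1. **Admit.** Add the candidates with $\tau_\sigma=t-1$ to the pool, with $Y_\sigma=B_\sigma=0$ and $X_\sigma=1$. If the pool now has more than $C$ members (an *overflow*), keep the $C$ smallest labels. Each newcomer takes a free seat in $[C]$ and keeps it while in the pool.
> 2. **Weigh.** Set $m_{\sigma,t}=\min\{1,\exp(\eta(Y_\sigma+\kappa B_\sigma)-L)\}$.
> 3. **Output.** Let $e_{k,t}$ be the expert in seat $k$, with $e_{k,t}=o_t$ for seat $0$ and for empty seats. Draw $k$ with probability $w_{k,t}\propto e^{-\eta E_k}$ and output $o_t^j=e_{k,t}$.
> 4. **Score.** For each pool member $\sigma$, let $\mathcal N_{\sigma,t}$ be the set of pool members $\sigma'\le\sigma$ with $i_{\sigma'}\sim_t i_\sigma$. Set
> $$q_{\sigma,t}=\frac1C\sum_{\sigma'\in\mathcal N_{\sigma,t}}m_{\sigma',t},\qquad\beta_{\sigma,t}=\frac{\rho\eta}{q_{\sigma,t}+\eta},$$
> $$\hat g_{\sigma,t}=\mathbb 1\{\text{reference round of level }j\}\,\ell_t(o_t)-\frac{\mathbb 1\{\text{a member of }\mathcal N_{\sigma,t}\text{ is probed}\}\,\ell_t(i_\sigma)}{q_{\sigma,t}+\eta}.$$
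> Add $\hat g_{\sigma,t}+4\beta_{\sigma,t}-(3j-1)\rho\varepsilon$ to $Y_\sigma$, and add $\beta_{\sigma,t}$ to $B_\sigma$.
> 5. **Evict.** Add $e^{-Y_\sigma/\theta}$ to $X_\sigma$. Remove $\sigma$ if $X_\sigma>1/U_\sigma$.
> 6. **Update the seats.** Let $P_{k,t}=\sum_{k'}w_{k',t}\mathbb 1\{e_{k',t}\sim_te_{k,t}\}$. Add
> $$\tilde\ell_{k,t}=\frac{\mathbb 1\{\text{selection round of level }j,\ o_t^j\sim_te_{k,t}\}\,\ell_t(e_{k,t})}{P_{k,t}+\eta}$$
> to each $E_k$. Then replace each $E_k$ by $\min\{E_k,\ \min_{k'}E_{k'}+\lceil\theta\rceil\}$.

The candidates are described as if they were drawn in advance. Appendix A.3 generates them online and stores every number in $O(L)$ bits.

**Randomized eviction.** The score $Y_\sigma$ is an optimistic estimate of the candidate's gain over the incumbent, less a small fee per round. Suppose that the scores of an expert follow a walk $G_0,G_1,\dots$. A copy of this expert born at time $\tau$ then survives to time $s$ with probability about
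$$p_\tau=\Big(\sum_{u=\tau}^se^{-(G_u-G_\tau)/\theta}\Big)^{-1}.\tag{1}$$
The sum in (1) is a time-reversed Shiryaev–Roberts statistic (Shiryaev, 1963; Roberts, 1966). The probabilities telescope: up to a constant factor and an additive logarithm, $\sum_\tau p_\tau$ equals $\max_\tau(G_s-G_\tau)/\theta$. Each expert is thus represented in proportion to its recent gain. Errors of size $\theta$ in the scores change $p_\tau$ by only a constant factor.

**Probing without normalization.** A probe picks a uniformly random position, accepts it with a probability of at most one, and otherwise falls back on a default. Zhu and Mineiro (2022) use this rejection step for inverse gap weighting, with the greedy action as the default. We need it because a normalizing constant would couple all the candidates. The weights start tiny and grow with the score, as in algorithms that never fall far behind a default expert (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011).

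**One-way sharing.** A candidate uses only its own probes and those of candidates with smaller labels. This restriction costs a logarithmic factor in variance, and it gives the following property.

**Proposition 1.** *Fix a level $j$. Let $\mathcal G$ be generated by the round types, the coins $(r_t,v_t)$, and the randomness of the levels below $j$. Then the incumbents of level $j$ are $\mathcal G$-measurable. For every $\sigma$, the pool membership and weights of candidates $1,\dots,\sigma-1$, in all rounds, are determined by $\mathcal G$ and the triples $(\tau_{\sigma'},i_{\sigma'},U_{\sigma'})$ with $\sigma'<\sigma$.*

*Proof.* A level uses losses only from its own rounds, and the play in those rounds does not depend on higher levels. This gives the first claim. A candidate's position in the pool, its fate in an overflow, and its set $\mathcal N_{\sigma,t}$ involve only labels no larger than its own. The second claim follows by induction on the round. ∎

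We can now state the main guarantee.

**Theorem 1.** *For every $M\in[N]$ and a suitable $\eta$, Algorithm 1 uses $O(ML^3)$ bits and has regret*
$$\mathbf{Reg}(T)=O\left(L^3\sqrt{\frac{\min\{\alpha,ML\}\,NT}{M}}\right).$$

**Key features of Algorithm 1.**

- *One bound for all feedback models.* Taking $\alpha=1$ gives $\widetilde O(\sqrt{NT/S})$. Taking $M=1$ gives $\widetilde O(\sqrt{NT})$ with $O(\log^3(NT))$ bits. Taking $\alpha=K$ gives the new contextual bound.
- *Little advice.* In each round the algorithm consults only the $O(ML^2)$ experts that it stores, and it knows which they are before acting.

**Proof sketch for Theorem 1.** Define the scaled suffix regret of level $j$ by
$$R_s^j(i):=\max_{0\le t\le s}\ \rho_j\sum_{u=t+1}^s\big(\ell_u(o_u^j)-\ell_u(i)-3j\varepsilon\big).$$
We show by induction on $j$ that, with high probability,
$$\frac1N\sum_{i=1}^N\big(R_s^j(i)-2L\theta\big)_+\le\frac{78L\theta}{M}\qquad\text{for all }s\le T.\tag{$\mathcal I_j$}$$
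This invariant has two consequences:
$$\frac1N\sum_iR_s^j(i)\le80L\theta,\qquad\qquad\max_iR_s^j(i)\le80L\theta\,\frac NM.\tag{2}$$

The first bound in (2) prevents overflow at the next level. A variance inequality shows that few candidates have collected large bonuses $\beta$. Any other candidate has a large score only if it has truly gained on the incumbent, and Proposition 1 lets us count these candidates using (1).

When there is no overflow, the pool contains a random sample of the experts that gained. A leave-one-out argument then shows that few experts can outperform the whole sample, which gives the invariant at the next level.

Finally, probes cost little more than playing the incumbent, and $o^j$ is used in only an $O(\rho_j)$ fraction of the rounds. The second bound in (2) therefore gives the regret.

## 4 A Matching Lower Bound

**Theorem 2.** *Let $2\le K\le N\le T$ and $N\ge8$. For every learner that uses $S$ bits, there is a contextual bandit instance on which*
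$$\mathbf{Reg}(T)\ge\frac{c}{\ln(NT)}\sqrt{\frac{KNT}{S+K\ln(2K)}},$$
*where $c>0$ is an absolute constant.*

The instance has uniformly random advice and one slightly better expert, as in the limited-advice lower bound of Kale (2014). Its rounds are i.i.d., and its mean losses belong to a known class of $N$ functions. The bound therefore applies to realizable contextual bandits as well.

**Proof sketch for Theorem 2.** We view the memory state as a message and show that its information must be divided among the $N$ experts. This approach follows Shamir (2014) and Srinivas et al. (2022).

Charging for a message in every round would lose the factor $K$, because a message can list about $S/\log N$ experts that were just observed. We instead charge once per block of $K$ rounds. In a block, almost every expert is observed only $O(\log(NT))$ times. The exceptions, which the learner can favor through its choice of actions, receive $O(K\log K)$ observations in total. With a gap of order $\Delta$, a block therefore conveys $\widetilde O(\Delta^2(S+K))$ information, summed over all experts.

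**Corollary 1.** *Under the conditions of Theorem 2, and for $S\ge c'L^3$ with a large enough constant $c'$, the minimax regret with $S$ bits is*
$$\widetilde\Theta\left(\sqrt{KT\Big(1+\frac N{K+S}\Big)}\right).$$

*Proof.* For the upper bound, apply Theorem 1 with $\alpha=K$ and $M=\min\{N,\lfloor S/(c'L^3)\rfloor\}$. For the lower bound, combine Theorem 2 with the $\Omega(\sqrt{KT})$ bound for $K$-armed bandits with $T\ge K$ (Auer et al., 2002), using $K$ constant experts. ∎

## 5 Extensions

### 5.1 Limited Advice

Suppose that the learner may query only $A\le N$ experts per round.

**Existing Results.** Kale (2014) showed that the minimax regret is then $\widetilde\Theta(\sqrt{\min\{K,A\}NT/A})$. That algorithm keeps a weight for each of the $N$ experts.

**Our Generalizations.** Let $A$ and $S$ be at least $c'L^3$, and choose the largest $M$ that respects both budgets. Theorem 1 gives regret
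$$\widetilde O\left(\sqrt{\frac{KNT}{K+\min\{A,S\}}}\right).$$
Under the conditions of Theorem 2, this is optimal by that theorem and Kale's lower bound. In particular, Kale's rate needs only $\widetilde O(A)$ bits.

### 5.2 Switching Comparators

**Existing Results.** Fixed-share updates compete with a sequence of experts by maintaining a weight for every expert (Herbster and Warmuth, 1998; Auer et al., 2002). Braverman et al. (2026) obtain interval guarantees with polylogarithmic memory, using a second, free observation in each round.

**Our Generalizations.** Our algorithm competes with such sequences without any extra observation.

**Proposition 2.** *For every $\eta\in[1/T,1/(40L)]$ and every fixed sequence of experts $i_1^\star,\dots,i_T^\star$ with at most $\Gamma$ constant pieces, the expected regret of Algorithm 1 against that sequence is*
$$O\Big(\eta DL^2T+\frac{\Gamma L^3N}{\eta M}\Big).$$

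Tuning $\eta$ for a known $\Gamma$ multiplies the bound of Theorem 1 by $\sqrt\Gamma$.

## 6 Discussion

The tradeoff has three regimes. Below $K$ bits, the learner can do essentially no better than to treat the experts as unrelated arms. Between $K$ and $N$ bits, the regret falls as $S^{-1/2}$. Beyond $N$ bits, more memory improves at most the logarithmic factors.

We have not optimized the logarithms or the constants, and we assume an oblivious adversary and a known horizon. For feedback graphs, our lower bound uses graphs that change over time, so a fixed graph may allow a better tradeoff. Our upper bound needs undirected graphs, because one-way sharing can delete a directed edge entirely. Fixed graphs, directed graphs and adaptive adversaries are natural next cases.

## Appendix A: Proofs and Supporting Results from Section 3

Appendix A.1 analyzes one level in exact arithmetic. Appendix A.2 proves the regret bounds, and Appendix A.3 proves the memory bound.

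Let $d:=\lfloor\log_2T\rfloor+2$. We use the following consequences of the parameter choices without comment:
$$L\ge20,\qquad d\le\frac L6,\qquad\ln(T+1)\le1+\ln T\le\frac L{10},$$
$$\theta\ge40L^2,\qquad\eta(\kappa+5)\le1,\qquad Q\ge10(C+2)T^4 .$$

### A.1 Supporting Results

#### A.1.1 Three Deterministic Lemmas

The first lemma is a version of inequalities of Alon et al. (2013) and Kocák et al. (2014).

**Lemma 1.** *Take an undirected graph with independence number at most $a$. Orient each edge in one or both directions, and add all self-loops. Let $w_k\ge0$ be vertex weights with sum at most one, and let $P_k$ be the total weight of the in-neighbors of $k$. Then $\sum_kw_k/(P_k+\eta)\le aL$.*

*Proof.* Let $V$ be any set of vertices. By the theorem of Motzkin and Straus (1965), the sum of $w_kw_{k'}$ over ordered pairs in $V$ that are equal or adjacent is at least $w(V)^2/a$. Every edge has at least one orientation, so $\sum_{k\in V}w_kP_k\ge w(V)^2/(2a)$. For $V_z=\{k:P_k\le z\}$ this gives $w(V_z)\le2az$. Hence
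$$\sum_k\frac{w_k}{P_k+\eta}=\int_0^\infty\frac{w(V_z)}{(z+\eta)^2}\,dz\le\int_0^1\frac{2a\,dz}{z+\eta}+\int_1^\infty\frac{dz}{z^2}\le2a\ln(1+T)+1\le aL.\qquad∎$$

Apply Lemma 1 to the pool, with weights $m_{\sigma,t}/C$ and edges oriented toward larger labels. Apply it also to the seats. In every round we obtain
$$\sum_{\sigma\text{ in the pool}}m_{\sigma,t}\beta_{\sigma,t}\le\rho\eta CD,\qquad\qquad\sum_k\frac{w_{k,t}}{P_{k,t}+\eta}\le D.\tag{3}$$

**Lemma 2.** *Let $G_0,\dots,G_s$ be real numbers with $s\le T$. Define $p_\tau$ by (1), and let $v>0$.*

*(a) We have*
$$\sum_{\tau:\ G_s-G_\tau\le v}p_\tau\le1+\frac v\theta+\ln(T+1).$$

*(b) If $G_{u+1}-G_u\le1$ for all $u$, then for every $t\le s$,*
$$\sum_{\tau\ge t:\ G_s-G_\tau\ge v}p_\tau\ge\frac13\Big(\frac{G_s-G_t-v}{\theta}-\ln(T+1)\Big).$$

*Proof.* Put $y_\tau=e^{(G_s-G_\tau)/\theta}$ and $y^\star=e^{v/\theta}$. Then $p_\tau=y_\tau/\sum_{u\ge\tau}y_u$ and $y_s=1<y^\star$.

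(a) Let $Z_\tau=\sum_{u\ge\tau}y_u\mathbb 1\{y_u\le y^\star\}$. If $\tau<s$ and $y_\tau\le y^\star$, then $p_\tau\le y_\tau/Z_\tau\le\ln(Z_\tau/Z_{\tau+1})$. These terms sum to at most $\ln Z_0\le\ln((T+1)y^\star)$. The term $\tau=s$ contributes one.

(b) Now let $Z_\tau=(T+1)y^\star+\sum_{u\ge\tau}y_u\mathbb 1\{y_u\ge y^\star\}$, so that $Z_\tau\ge\sum_{u\ge\tau}y_u$. If $y_\tau\ge y^\star$, then $\tau<s$ and $y_\tau\le2y_{\tau+1}\le2Z_{\tau+1}$. For such $\tau$,
$$p_\tau\ge\frac{y_\tau}{Z_\tau}\ge\frac{y_\tau}{3Z_{\tau+1}}\ge\frac13\ln\frac{Z_\tau}{Z_{\tau+1}}.$$
For all other $\tau<s$ we have $Z_\tau=Z_{\tau+1}$. Sum over $\tau\ge t$, and use $Z_t\ge y_t$ and $Z_s=(T+1)y^\star$. ∎

For the third lemma, fix $s\le T$ and, for each expert $i$, a walk $G_0^i,\dots,G_s^i$ with increments at most one. A *pair* is $(\tau,i)$ with $0\le\tau<s$.

For a list $\mathcal A$ of pairs, let $V_{\mathcal A}(\tau)$ be the largest total that can be collected as follows. Split $(\tau,s]$ into at most $d$ intervals. On each interval $(t,t']$, collect either $0$ or $G_{t'}^{i'}-G_t^{i'}$ for some $(\tau',i')\in\mathcal A$ with $\tau'\le t$. We say that $(\tau,i)$ *beats* $\mathcal A$ if
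$$G_s^i-G_\tau^i\ge V_{\mathcal A}(\tau)+1.$$
A pair that beats a list also beats every sublist. This benchmark, and the exponential growth in the next proof, adapt the covering benchmark of Peng and Rubinstein (2023).

**Lemma 3.** *In any finite list of pairs, fewer than $d$ members beat the rest of the list.*

*Proof.* Suppose that $d$ members do. Then each of them beats the other $d-1$. Order them so that $\tau_1\le\dots\le\tau_d$, and put $\tau_{d+1}=s$.

For $1\le r\le k\le d$, let $z_{rk}$ be the increment of member $r$'s walk on $(\tau_k,\tau_{k+1}]$, and let $z_{0k}=0$. Let $\mu_k=\max_{0\le r\le k}z_{rk}$, and let $\mu_k^{-r}$ be the same maximum with the index $r\ge1$ omitted. Put $\gamma_r=\sum_{k\ge r}(\mu_k-\mu_k^{-r})$.

Member $r$ beats the others, so $\sum_{k\ge r}z_{rk}\ge1+\sum_{k\ge r}\mu_k^{-r}$. Equivalently,
$$\gamma_r\ge1+\sum_{k\ge r}(\mu_k-z_{rk}).$$
For each $k\ge r$, at most one $r'$ has $\mu_k-\mu_k^{-r'}>0$. If $r'\ne r$, this difference is at most $\mu_k-z_{rk}$. Therefore $\gamma_r\ge1+\sum_{r'>r}\gamma_{r'}$, and so $\gamma_1\ge2^{d-1}>T$. But $\gamma_1\le\sum_k\mu_k\le T$, a contradiction. ∎

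#### A.1.2 Scores and the Cost of Probing

For the rest of Appendix A.1, fix a level $j$. Write $\rho=\rho_j$, $o_t=o_t^{j-1}$ and $o_t'=o_t^j$. Define the true gains and their walks by
$$g_t(i):=\rho\big(\ell_t(o_t)-\ell_t(i)\big),\qquad G_u^i:=\sum_{t\le u}\big(g_t(i)-(3j-1)\rho\varepsilon\big).$$
These walks are $\mathcal G$-measurable and have increments at most one.

Let $\mathbb E_t$ denote expectation given all candidates' triples, all earlier rounds, and $o_t$. For a pool member $\sigma$, some member of $\mathcal N_{\sigma,t}$ is probed with probability $\rho q_{\sigma,t}$. Reference and probe rounds are mutually exclusive, and $q_{\sigma,t}+\eta\le2$. Hence
$$0\le\mathbb E_t\hat g_{\sigma,t}-g_t(i_\sigma)\le\beta_{\sigma,t}\le1,\qquad\eta\,\mathbb E_t\hat g_{\sigma,t}^2\le3\beta_{\sigma,t},\qquad|\eta\hat g_{\sigma,t}|\le1.\tag{4}$$

We also need the bonus that label $\sigma$ would receive if it held expert $i$ at full weight. For every $t$ and $i$, let
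$$\beta^\circ_{\sigma,t}(i):=\rho\eta\Big/\Big(\eta+\frac1C+\frac1C\sum_{\sigma'<\sigma\text{ in the pool}}m_{\sigma',t}\mathbb 1\{i_{\sigma'}\sim_ti\}\Big).$$
By Proposition 1, this whole function is determined by $\mathcal G$ and the triples of smaller labels. While $\sigma$ is in the pool, $\beta^\circ_{\sigma,t}(i_\sigma)\le\beta_{\sigma,t}$, with equality if $m_{\sigma,t}=1$.

**Lemma 4.**

*(a) For every candidate, the sum of $\beta_{\sigma,t}$ over its rounds in the pool with $m_{\sigma,t}<1$ is at most $\theta/20$.*

*(b) With probability at least $1-2MT/Q$, the following holds for every candidate $\sigma$ and every round $u$ that it spends in the pool. Writing $(\tau,i)=(\tau_\sigma,i_\sigma)$, its score after round $u$ satisfies*
$$G_u^i-G_\tau^i-\theta\ \le\ Y_\sigma\ \le\ G_u^i-G_\tau^i+8\sum_{t=\tau+1}^u\beta^\circ_{\sigma,t}(i)+1.4\,\theta .$$

*Proof.* (a) At the start of a round, a pool member has $e^{-Y_\sigma/\theta}\le X_\sigma\le Q$, so $Y_\sigma\ge-L\theta$. If $m_{\sigma,t}<1$, then $Y_\sigma+\kappa B_\sigma<\theta$, so $B_\sigma<(L+1)\theta/\kappa$. Apply this to the last such round, which itself adds at most one to $B_\sigma$. The sum is at most $(L+1)\theta/\kappa+1\le\theta/20$.

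(b) By (4) and the inequality $e^z\le1+z+z^2$ for $z\le1$,
$$\mathbb E_te^{\pm\eta\hat g_{\sigma,t}}\le\exp\big(\pm\eta\,\mathbb E_t\hat g_{\sigma,t}+3\eta\beta_{\sigma,t}\big).$$
Apply the maximal inequality for nonnegative supermartingales with each sign. With probability at least $1-2/Q$, throughout the candidate's life,
$$\Big|\sum_t\big(\hat g_{\sigma,t}-g_t(i)\big)\Big|\le4B_\sigma+\theta .$$
Thus $Y_\sigma-(G_u^i-G_\tau^i)$ lies in $[-\theta,\,8B_\sigma+\theta]$. By (a), $B_\sigma\le\sum_t\beta^\circ_{\sigma,t}(i)+\theta/20$. A union bound over the candidates finishes the proof. ∎

**Lemma 5.** *The expected extra loss in the probe rounds of level $j$, relative to playing the incumbent in those rounds, is at most $1+97\rho\eta DLT$.*

*Proof.* The extra loss equals
$$-\frac1C\,\mathbb E\sum_t\sum_{\sigma\text{ in the pool}}m_{\sigma,t}\,g_t(i_\sigma).$$
Let $m(z)=\min\{1,e^{\eta z-L}\}$ and $\Psi(z)=\int_{-\infty}^zm$. We have $m(z+y)\le m(z)e^{\eta y}$ for $y\ge0$, and the reverse inequality for $y\le0$. So for all $y\le1/\eta$,
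$$\Psi(z+y)-\Psi(z)\le m(z)\,\frac{e^{\eta y}-1}{\eta}\le m(z)(y+\eta y^2).$$

In round $t$, the increment of $Y_\sigma+\kappa B_\sigma$ is at most $y=\hat g_{\sigma,t}+(\kappa+4)\beta_{\sigma,t}$, and $y\le\kappa+5\le1/\eta$. By (4),
$$\mathbb E_t[y+\eta y^2]\le g_t(i_\sigma)+(\kappa+5)\beta_{\sigma,t}+6\beta_{\sigma,t}+2(\kappa+4)\beta_{\sigma,t}\le g_t(i_\sigma)+97L\beta_{\sigma,t}.$$
The function $\Psi$ is increasing and nonnegative, and $\Psi(0)=1/(\eta Q)$. Summing over the life of $\sigma$ gives
$$-\mathbb E\sum_tm_{\sigma,t}\,g_t(i_\sigma)\le\frac1{\eta Q}+97L\,\mathbb E\sum_tm_{\sigma,t}\beta_{\sigma,t}.$$
Sum over the $MT$ candidates, divide by $C$, and apply (3). ∎

#### A.1.3 The Pool Does Not Overflow

**Lemma 6.** *The probability that $(\mathcal I_{j-1})$ and the event of Lemma 4(b) both hold, and yet level $j$ overflows, is at most $T/Q$.*

*Proof.* Fix $s\in\{0,\dots,T-1\}$. Call $\sigma$ a *claimant* if $\tau_\sigma=s$, or if it was in the pool in round $s$ and was not evicted. An overflow in round $s+1$ means that there are more than $C$ claimants.

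For $\tau\le s$, call $(\tau,i)$ *light for $\sigma$* if
$$8\sum_{t=\tau+1}^s\beta^\circ_{\sigma,t}(i)\le\theta+2\rho\varepsilon(s-\tau).$$
A claimant is light if $(\tau_\sigma,i_\sigma)$ is light for $\sigma$, and heavy otherwise.

*Heavy claimants.* By Lemma 4(a), a heavy claimant satisfies
$$8\sum_{t=\tau_\sigma+1}^sm_{\sigma,t}\beta_{\sigma,t}>2\rho\varepsilon(s-\tau_\sigma).$$
In this sum $s-t+1\le s-\tau_\sigma$. By (3), the number of heavy claimants is therefore at most
$$\frac4{\rho\varepsilon}\sum_{t=1}^s\frac{\sum_\sigma m_{\sigma,t}\beta_{\sigma,t}}{s-t+1}\le\frac{4\eta CD(1+\ln T)}{\varepsilon}\le\frac C2.$$

*Light claimants.* Let $p^\sigma(\tau,i)$ be the quantity (1) for the walk $u\mapsto G_u^i+8\sum_{t\le u}\beta^\circ_{\sigma,t}(i)$. On the event of Lemma 4(b), every claimant satisfies
$$1/U_\sigma\ge X_\sigma\ge e^{-1.4}/p^\sigma(\tau_\sigma,i_\sigma).$$
The number of light claimants is therefore at most $\sum_\sigma I_\sigma$, where
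$$I_\sigma:=\mathbb 1\{\tau_\sigma\le s,\ \ (\tau_\sigma,i_\sigma)\text{ is light for }\sigma,\ \ U_\sigma\le e^2p^\sigma(\tau_\sigma,i_\sigma)\}.$$

Condition on $\mathcal G$, which determines whether $(\mathcal I_{j-1})$ holds, and on the triples of labels below $\sigma$. This fixes $p^\sigma$ and the set of light $(\tau,i)$, while the triple of $\sigma$ remains uniform. If $(\tau,i)$ is light, the increment of its walk over $(\tau,s]$ is at most
$$\sum_{t=\tau+1}^s\big(g_t(i)-3(j-1)\rho\varepsilon\big)+\theta\le2R_s^{j-1}(i)+\theta,$$
because $\rho=2\rho_{j-1}$. Under $(\mathcal I_{j-1})$, Lemma 2(a) and (2) bound the conditional probability of $I_\sigma=1$ by
$$\frac{e^2}{TN}\sum_i\Big(2+\frac{2R_s^{j-1}(i)}\theta+\ln(T+1)\Big)\le\frac{161e^2L}{T}\le\frac{1200L}T.$$
It follows that $\mathbb E[\exp(\sum_\sigma I_\sigma)\mid\mathcal G]\le\exp(1200(e-1)ML)$. By Markov's inequality, $\sum_\sigma I_\sigma\le2500ML\le C/2$ except with probability $1/Q$. A union bound over $s$ finishes the proof. ∎

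#### A.1.4 Propagating the Invariant

The seat update combines implicit exploration (Kocák et al., 2014; Neu, 2015) with a floor on the weights, in the spirit of Herbster and Warmuth (1998). Define
$$H_u:=\rho\sum_{t\le u}\big(\ell_t(o_t)-\ell_t(o_t')+\varepsilon\big).$$

**Lemma 7.** *With probability at least $1-(C+2)T^2/Q$, for every seat $k$ and all $0\le t\le t'\le T$,*
$$\sum_{u=t+1}^{t'}g_u(e_{k,u})\le H_{t'}-H_t+5\theta.$$
*In particular, seat $0$ gives $H_{t'}-H_t\ge-5\theta$.*

*Proof.* All sums over $u$ range over $(t,t']$. Let $\Phi_u=\sum_ke^{-\eta E_k}$ after round $u$, and let
$$F_u=\sum_kw_{k,u}\big(\tilde\ell_{k,u}-\tfrac\eta2\tilde\ell_{k,u}^2\big).$$
Adding the estimates multiplies $\Phi$ by at most $e^{-\eta F_u}$, and clipping multiplies it by at most $1+C/Q$. After round $t$, every seat satisfies $e^{-\eta E_k}\ge e^{-L-1}\Phi_t/(C+1)$. Clipping never increases a counter. Comparing the resulting upper and lower bounds on $\Phi_{t'}/\Phi_t$ gives
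$$\sum_uF_u\le\sum_u\tilde\ell_{k,u}+2\theta.\tag{5}$$

Since $e^z-1\le z/(1-z)$ for $0\le z<1$, we have $\mathbb E_ue^{\eta\tilde\ell_{k,u}}\le1+\eta\rho\,\ell_u(e_{k,u})$. So, except with probability $1/Q$,
$$\sum_u\tilde\ell_{k,u}\le\rho\sum_u\ell_u(e_{k,u})+\theta.\tag{6}$$

By (3), we have $0\le F_u\le D$ and
$$\rho\,\mathbb E_u\ell_u(o_u')-\tfrac32\rho\eta D\le\mathbb E_uF_u\le\rho.$$
The variable $\rho\ell_u(o_u')-F_u$ is thus at most one. Its conditional mean is at most $\frac32\rho\eta D$, and its conditional second moment is at most $\rho^2+\rho D\le\frac32\rho D$. Using $e^z\le1+z+z^2$ again, except with probability $1/Q$,
$$\rho\sum_u\ell_u(o_u')\le\sum_uF_u+3\rho\eta D(t'-t)+\theta.\tag{7}$$

Add (5), (6) and (7), use $3\eta D\le\varepsilon$, and take a union bound over seats and intervals. This proves the claim, even with $4\theta$ in place of $5\theta$. ∎

**Lemma 8.** *The probability that $(\mathcal I_{j-1})$ holds and $(\mathcal I_j)$ fails is at most $1/T^2$.*

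*Proof.* The case $s=0$ of $(\mathcal I_j)$ is trivial, so fix $s\in[T]$. Let $p(\tau,i)$ be the quantity (1) for the walk $G^i$. Call a candidate *secure* if $\tau_\sigma<s$ and $U_\sigma\le p(\tau_\sigma,i_\sigma)/e$. Given $\mathcal G$, this property depends only on the candidate's own triple. Let $\mathcal A$ list the pairs of the secure candidates, and put
$$\nu_i:=\sum_{\tau:\ (\tau,i)\text{ beats }\mathcal A}p(\tau,i).$$

*Step 1: few pairs beat $\mathcal A$.* We turn Lemma 3 into a high-probability bound by the forward and reverse martingale argument of Aden-Ali et al. (2023).

Condition on $\mathcal G$ and let $n=MT$. Let $I_\sigma$ now indicate that $\sigma$ is secure and beats the list of secure candidates with smaller labels. Let $\pi_\sigma$ be the probability of this event given the earlier triples. Sums in this step range over $n/2<\sigma\le n$.

Condition on the unordered collection of the first $\sigma$ triples and on all later triples. This determines $I_{\sigma+1},\dots,I_n$. By exchangeability and Lemma 3, the event $I_\sigma=1$ has conditional probability at most $d/\sigma$. Since $\sum1/\sigma\le1$, we obtain
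$$\mathbb E\exp\Big(\sum I_\sigma\Big)\le e^{(e-1)d}.$$
Conditioning in the forward order gives
$$\mathbb E\exp\Big(\sum(\pi_\sigma/2-I_\sigma)\Big)\le1.$$
By the Cauchy–Schwarz inequality, $\mathbb E\exp(\sum\pi_\sigma/4)\le e^d$. Hence $\sum\pi_\sigma\le4(d+L)$ except with probability $1/Q$.

A pair that beats $\mathcal A$ beats each of its sublists. So for every $\sigma$,
$$\pi_\sigma\ge\frac1{eTN}\sum_i\nu_i-\frac1Q.$$
There are at least $MT/2$ terms in the sum. Therefore, except with probability $1/Q$,
$$\frac1N\sum_i\nu_i\le e\Big(\frac{8(d+L)}M+\frac TQ\Big)\le\frac{26L}M.\tag{8}$$

*Step 2: secure candidates stay in the pool.* Assume that there is no overflow and that the events of Lemmas 4(b) and 7 hold. As long as a secure candidate is in the pool, up to round $s$, the lower bound in Lemma 4(b) gives
$$X_\sigma\le e/p(\tau_\sigma,i_\sigma)\le1/U_\sigma.$$
The candidate therefore occupies one seat in all rounds $\tau_\sigma+1,\dots,s$. Applying Lemma 7 to each interval in the definition of $V_{\mathcal A}$ yields
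$$V_{\mathcal A}(\tau)\le H_s-H_\tau+5d\theta.$$

*Step 3: large regret forces large $\nu_i$.* Fix $i$, and let $t$ attain the maximum in the definition of $R_s^j(i)$. Then
$$R_s^j(i)=G_s^i-G_t^i-(H_s-H_t).$$
Set $v=H_s-H_t+5(d+1)\theta+1$, which is positive by Lemma 7. For $\tau\ge t$ we have $H_\tau\ge H_t-5\theta$, so $V_{\mathcal A}(\tau)+1\le v$. Thus $(\tau,i)$ beats $\mathcal A$ whenever $\tau\ge t$ and $G_s^i-G_\tau^i\ge v$. Lemma 2(b) now gives
$$R_s^j(i)\le3\theta\nu_i+\theta\ln(T+1)+5(d+1)\theta+1\le3\theta\nu_i+2L\theta.$$
Together with (8), this is $(\mathcal I_j)$ at time $s$.

The excluded events come from Lemmas 4, 6 and 7, and from (8) for each $s$. Their total probability is at most
$$\frac{2MT+T+(C+2)T^2+T}{Q}\le\frac1{T^2}.\qquad∎$$

### A.2 Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Since $\rho_0T\le1$, the invariant $(\mathcal I_0)$ always holds. By Lemma 8, all of $(\mathcal I_0),\dots,(\mathcal I_J)$ hold with probability at least $1-1/T$. On this event, applying (2) to each piece of the comparator gives
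$$\sum_{t=1}^T\big(\ell_t(o_t^j)-\ell_t(i_t^\star)\big)\le3J\varepsilon T+\frac{80\,\Gamma L\theta N}{\rho_jM},\qquad j=0,\dots,J.\tag{9}$$

First charge every probe round as if it had played its incumbent. The round type is independent of the outputs of that round. Hence $o_t^j$ is charged with a fixed probability $\lambda_j$, where $\sum_j\lambda_j=1$. For $j<J$ we have $\lambda_j\le\rho_j+2\rho_{j+1}=5\rho_j$, and $\lambda_J\le1=6\rho_J$.

Average (9) with these weights. Then add one for the failure event, and add the cost of probing from Lemma 5. The regret is at most
$$3J\varepsilon T+\frac{480(J+1)\,\Gamma L\theta N}{M}+1+\sum_{j=1}^J\big(1+97\rho_j\eta DLT\big)=O\Big(\eta DL^2T+\frac{\Gamma L^3N}{\eta M}\Big).\qquad∎$$

*Proof of Theorem 1.* Take $\Gamma=1$ and $\eta=\sqrt{LN/(MDT)}$. Proposition 2 gives regret $O(L^{5/2}\sqrt{DNT/M})$, which is the stated bound. If this $\eta$ lies outside $[1/T,1/(40L)]$, then $L^{5/2}\sqrt{DNT/M}\ge T$, and playing a fixed expert suffices. The memory bound is proved next. ∎

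### A.3 Implementation in $O(ML^3)$ Bits

**Generating candidates.** Each level stores the number $n'$ of its unborn candidates. At time $\tau$ it creates $\mathrm{Binomial}(n',1/(T-\tau))$ candidates. Each receives an independent expert, ticket and uniform key in $[0,1]$.

When the candidates are listed in order of their keys, their triples are i.i.d. with the required law. Keys can therefore replace labels. We store $\lceil\log_2Q\rceil$ bits of each key. Two stored keys of one level coincide with probability at most $J(MT)^2/Q\le1/T$, which adds at most one to the regret.

**Rounding.** Round the increments of $Y_\sigma$ and $B_\sigma$ up to multiples of $1/Q$, and round those of $X_\sigma$ and $E_k$ down. Compute all weights from the stored values. Proposition 1, (3) and (4) are unaffected. Each accumulated rounding error is at most $T/Q$, and the remaining proofs absorb it as follows.

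- In Lemma 4(a), a pool member now has $e^{-Y_\sigma/\theta}\le Q+1$. This replaces $L+1$ by $L+2$, and the bound $\theta/20$ still holds.
- In Lemma 4(b), the lower bound is preserved, and $1.4\,\theta$ becomes at most $1.5\,\theta$.
- In Lemma 5, $\Psi$ is $1$-Lipschitz, so the cost increases by at most $T(\kappa+1)/Q\le1$.
- In Lemma 6, a claimant satisfies $U_\sigma\le(1+T/Q)\,e^{1.5}p^\sigma\le e^2p^\sigma$, as required.
- In Lemma 7, the right side of (5) increases by at most one, which the spare $\theta$ covers.
- In Lemma 8, rounding $X_\sigma$ down can only help a secure candidate.

The seat counters can be stored relative to their minimum. Every stored number then has $O(L)$ bits. There are $O(JC)=O(ML^2)$ such numbers, for a total of $O(ML^3)$ bits.

## Appendix B: Proofs from Section 4

Let
$$h=\lceil\ln(NT)\rceil+8,\qquad\Delta=\frac1{110h}\sqrt{\frac{KN}{T(S+K\ln(2K))}}.$$
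Since $N\le T$, we have $\Delta\le1/(110h)$.

All advice $x_t(i)$ is independent and uniform on $[K]$. Given the advice, the losses are independent Bernoulli variables. Under $\mathbb P_0$ their means are $1/2$. Under $\mathbb P_i$, for $i\in[N]$, action $a$ has mean loss
$$\frac12-\frac\Delta2\Big(\mathbb 1\{x_t(i)=a\}-\frac1K\Big).$$
We bound the regret averaged over $i$. We may therefore fix the learner's randomness and assume that it is deterministic.

### B.1 The Information in One Block

**Lemma 9.** *Consider $b\le K$ consecutive rounds, started from a fixed memory state. Let $\mathrm{KL}_i$ be the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ between the laws of the memory state at the end of these rounds. Then*
$$\sum_{i=1}^N\mathrm{KL}_i\le82\Delta^2h^2\big(S+K\ln(2K)\big)+8Ne^{8-2h}.$$

*Proof.* Number the rounds $1,\dots,b$, and define
$$y_t=1-2c_t(a_t),\qquad u_{t,i}=\mathbb 1\{x_t(i)=a_t\}-\frac1K,\qquad n_i=\sum_t\mathbb 1\{x_t(i)=a_t\}.$$
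Under $\mathbb P_0$, each $y_t$ is a uniform sign, independent of the advice and of the earlier signs. The likelihood ratio of the advice and signs under $\mathbb P_i$ is
$$\Lambda_i=\prod_t(1+\Delta y_tu_{t,i}).$$
Over any set of rounds containing at most $h$ matches $x_t(i)=a_t$, we have $\sum|u_{t,i}|\le h+1$. The corresponding partial product is then within $4\Delta h\le1/2$ of one.

Let $W$ consist of the final memory state together with all the actions and signs of the block. Its entropy is at most $S+K\ln(2K)$. Let $\psi(z)=z-1-\ln z$. This function is convex, and $\psi(z)\le(z-1)^2$ for $z\ge1/2$.

By data processing, $\mathrm{KL}_i$ is at most the divergence between the laws of $(W,\mathbb 1\{n_i\le h\})$. Applying Jensen's inequality on the event $n_i>h$ gives
$$\mathrm{KL}_i\le\mathbb E_0\big[\mathbb 1\{n_i>h\}\,\psi(\Lambda_i)\big]+\mathbb E_0\Big[\mathbb 1\{n_i\le h\}\big(\mathbb E_0[\Lambda_i\mid W,\,n_i\le h]-1\big)^2\Big].\tag{10}$$

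*Frequently observed experts.* Write $\Lambda_i=\Lambda'\Lambda''$, where $\Lambda''$ collects the rounds from the $(h+1)$-st match onward. Which factor a round belongs to is known before its sign is drawn. Hence $\mathbb E_0\Lambda_i=\mathbb E_0\Lambda'=1$.

We have $\psi(\Lambda_i)=\psi(\Lambda')+(\Lambda_i-\Lambda')-\ln\Lambda''$, and the last two terms vanish when $n_i\le h$. Averaging over its sign, a round contributes $-\frac12\ln(1-\Delta^2u_{t,i}^2)\le\Delta^2|u_{t,i}|$ to $-\ln\Lambda''$. The first term of (10) is therefore at most
$$\mathbb E_0\Big[\mathbb 1\{n_i>h\}\big(16\Delta^2h^2+\Delta^2(n_i+1)\big)\Big]\le18\Delta^2h\,\mathbb E_0\big[n_i\mathbb 1\{n_i>h\}\big].$$

For a fixed sequence of actions, the counts $n_i$ are independent $\mathrm{Binomial}(b,1/K)$ variables, and
$$\mathbb E\,e^{n_i\mathbb 1\{n_i>h\}}\le1+e^{-h}\,\mathbb E\,e^{2n_i}\le1+e^{7-h}\le1+\frac1N.$$
Thus $\mathbb E\exp(\sum_in_i\mathbb 1\{n_i>h\})\le e$ for each of the at most $K^K$ action sequences. By Jensen's inequality, the expected maximum of $\sum_in_i\mathbb 1\{n_i>h\}$ over all sequences is at most $K\ln K+1\le K\ln(2K)$. The first terms of (10) therefore sum to at most
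$$18\Delta^2hK\ln(2K).\tag{11}$$

*Rarely observed experts.* Fix a value of $W$. This fixes the actions and signs, so $n_i$ and $\Lambda_i$ become functions of the column $x^i=(x_t(i))_{t\le b}$ alone. Let $\mathsf U$ be the uniform law of this column.

We have $\mathbb E_{\mathsf U}\Lambda_i=1$. Under both $\mathsf U$ and the tilted law $\Lambda_i\,d\mathsf U$, matches are independent and have probability at most $2/K$. So under both laws the event $n_i>h$ has probability at most $e^{4-h}$. It follows that
$$\big|\mathbb E_{\mathsf U}[\Lambda_i\mid n_i\le h]-1\big|\le2e^{4-h}.$$

Let $\delta_i(W)$ be the divergence of $\mathbb P_0(x^i\in\cdot\mid W,\,n_i\le h)$ from $\mathsf U(\cdot\mid n_i\le h)$. On the event $n_i\le h$, the values of $\Lambda_i$ lie in an interval of length $8\Delta h$. Pinsker's inequality gives
$$\big(\mathbb E_0[\Lambda_i\mid W,\,n_i\le h]-1\big)^2\le64\Delta^2h^2\delta_i(W)+8e^{8-2h}.$$
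By the chain rule,
$$\mathbb P_0(n_i\le h\mid W)\,\delta_i(W)\le\mathrm{KL}\big(\mathbb P_0(x^i\in\cdot\mid W)\,\big\|\,\mathsf U\big).$$
The expectation of the right side is the mutual information $I(x^i;W)$ under $\mathbb P_0$. The columns are independent, so $\sum_iI(x^i;W)$ is at most the entropy of $W$. The second terms of (10) therefore sum to at most
$$64\Delta^2h^2\big(S+K\ln(2K)\big)+8Ne^{8-2h}.$$
Adding (11) proves the lemma. ∎

### B.2 Proof of Theorem 2

Fix a round $t$, and split the earlier rounds into at most $2T/K$ blocks of length at most $K$. Under each law, the memory states at the block boundaries form a Markov chain. Apply the chain rule and Lemma 9. Averaged over $i$, the divergence between the laws of the state entering round $t$ under $\mathbb P_0$ and $\mathbb P_i$ is at most
$$\frac{2T}{KN}\cdot82\Delta^2h^2\big(S+K\ln(2K)\big)+8Te^{8-2h}\le\frac{164}{110^2}+\frac1{64}\le\frac1{32}.$$
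By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

Let $f_a$ be the fraction of experts that recommend action $a$ in round $t$. Since $K\ge2$ and $N\ge8$,
$$\frac1N\sum_i\mathbb P_0\big(a_t=x_t(i)\big)\le\mathbb E\max_af_a\le\Big(\mathbb E\sum_af_a^2\Big)^{1/2}=\Big(\frac1K+\frac{1-1/K}{N}\Big)^{1/2}\le\frac34.$$
The action $a_t$ is a function of the entering state and of $x_t$. Under every law, $x_t$ is uniform and independent of that state. Therefore
$$\frac1N\sum_i\mathbb P_i\big(a_t=x_t(i)\big)\le\frac34+\frac18=\frac78.$$

Under $\mathbb P_i$, every round with $a_t\ne x_t(i)$ costs $\Delta/2$ in expectation relative to expert $i$. For some $i$, the expected regret under $\mathbb P_i$ is therefore at least $\Delta T/16$. Some fixed realization of the advice and losses then has regret at least this large. Substituting the value of $\Delta$ proves the theorem. ∎
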